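# How much can data help a Gaussian PAC-Bayes prior?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dziugaite et al. showed that a PAC-Bayes prior built from part of the training sample can beat every prior that knows only the data distribution. Their example needs a learner that gives some examples more influence than others. For permutation-invariant learners, Han's inequality rules out any gain in expectation, provided that all priors are allowed. We determine the largest possible gain when priors must be Gaussian. Suppose that a Gaussian prior built from a random $\alpha$ fraction of the sample has expected KL term at most $K$, where $K\ge3$. Then, for every learner and in every dimension, some data-free Gaussian prior has KL term $O_\alpha\big(K(K/\log K)^{\alpha/(1-\alpha)}\big)$ with probability $0.99$. This bound, including the logarithm, is attained by SGD with a constant step size on a problem where the order of the data is irrelevant. There, a diagonal data-dependent prior certifies risk $O((\log n/n)^\alpha)$, while no data-free Gaussian prior certifies accuracy appreciably above chance for any posterior centered at the learned weights. For random splits, no such separation exists at a faster rate.

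## 1. INTRODUCTION

A PAC-Bayes bound (McAllester, 1999) controls the risk of a randomized classifier $Q$, the posterior, through its empirical risk and its Kullback–Leibler (KL) divergence to a prior $P$. The prior may depend on the data distribution, but not on the examples used to estimate the risk. A small KL term requires a prior that anticipates the output of the learning algorithm.

There are two standard ways to find such a prior. One is to adapt it to the distribution (Langford and Blum, 2003; Catoni, 2007). The other is to learn it from a fraction $\alpha$ of the sample and estimate the risk on the remainder (Ambroladze et al., 2007; Parrado-Hernández et al., 2012). The second approach, with Gaussian priors, underlies many of the tightest certificates for neural networks (Pérez-Ortiz et al., 2021; Wu et al., 2024).

Dziugaite et al. (2021) showed that the second approach can outperform even the ideal version of the first. In their example, a decreasing step size gives early examples a large influence on the weights. Revealing these examples to the prior turns a vacuous bound into a nonvacuous one. If all priors are allowed, some asymmetry of this kind is necessary. For a permutation-invariant learner, or for any learner with a uniformly random split, a form of Han's inequality implies that data cannot improve the expected linear bound (see Harutyunyan et al., 2021, Proposition 1).

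That argument compares against the expected posterior, which is usually a complicated mixture. Dziugaite et al. also define oracle priors *within a family*, and they use Gaussian families to study stochastic gradient descent (SGD). Gaussians are not closed under mixing, so the argument does not apply to them. We ask how much data can help a Gaussian prior when no example is privileged.

The answer is a polynomial factor, which we identify up to constants. Theorem 3.2 converts any data-dependent Gaussian prior with KL term $K$ into a data-free Gaussian prior with KL term of order at most
$$K\,(K/\log K)^{\alpha/(1-\alpha)}.$$
The theorem makes no assumption on the learner, the form of the posterior, the dimension, or the data distribution. For an even split, the expression is $K^2/\log K$.

Example 4.1 shows that this cannot be improved. Its learner is Valiant's (1984) elimination algorithm, written as SGD with a constant step size. Its data-dependent prior is diagonal and needs neither extra samples nor knowledge of the distribution. The separation holds against all data-free Gaussian priors, including those with full covariance, and it survives any change of posterior that keeps the mean. Together, the two results locate a threshold at $(\log n/n)^\alpha$ (Corollary 4.3). Data can be essential to a Gaussian certificate of this size. Whenever the certificate is asymptotically smaller, a data-free Gaussian prior also certifies vanishing risk.

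Earlier limitations of PAC-Bayes bounds address different comparisons. Livni and Moran (2020) show that data-free priors fail for thresholds. Lotfi et al. (2022) and Picard-Weibel et al. (2025) examine how much of a certificate is already accounted for by the quality of the prior. We know of no earlier general limit on the gain from data within the Gaussian family.

Our proof combines two existing tools. One is tensorization of matrix entropy (Lindblad, 1974; Chen and Tropp, 2014). Related linear and quantum forms of Shearer's inequality appear in Gromov (2008) and Berta et al. (2023). The other is the normalization of a distribution by a robust scatter matrix (Tyler, 1987; Forster, 2002), in the regularized form of Ollila and Tyler (2014). The new step uses the first tool to control the determinant of the second.

## 2. PRELIMINARIES

Let $Z$ be a space of labeled examples, and let $S\sim\mathcal D^n$ be an i.i.d. sample. Classifiers are indexed by weights $w\in\mathbb R^d$, and the loss takes values in $[0,1]$. For a distribution $Q$ on weights, $L_{\mathcal D}(Q)$ and $L_S(Q)$ denote its risk and empirical risk. A *learner* is a probability kernel $S\mapsto Q(S)$. Logarithms are natural.

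**Theorem 2.1** (Linear PAC-Bayes bound; McAllester, 2013). *Fix $\beta,\delta\in(0,1)$ and a prior $P$. With probability at least $1-\delta$, every $Q$ satisfies*
$$L_{\mathcal D}(Q)\le\Psi_{\beta,\delta}(Q,P;S):=\frac{L_S(Q)}{\beta}+\frac{\mathrm{KL}(Q\|P)+\log(1/\delta)}{2\beta(1-\beta)|S|}.$$

In particular, the bound is vacuous for every $\beta$ once $\mathrm{KL}(Q\|P)\ge|S|$.

Fix $\alpha\in(0,1)$ such that $\alpha n$ is an integer. Unless stated otherwise, $J$ is a uniformly random subset of $[n]$ of size $\alpha n$, independent of $S$. A *data-dependent prior* $P_J$ is a measurable function of $(J,S_J)$. It yields the bound $\Psi_{\beta,\delta}(Q(S),P_J;S\setminus S_J)$, in which the learner still uses all of $S$. A *data-free prior* is nonrandom, but may depend on $\mathcal D$ and on the learner.

For a permutation-invariant learner, taking $J$ uniform loses nothing. A rule that builds a prior from one fixed subset can be applied to any other subset of the same size without changing the distribution of the bound.

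Let $\mathcal G$ be the family of Gaussians with positive definite covariance. Scalar functions act on symmetric matrices through their eigenvalues, and $\preceq$ is the semidefinite order. With $\psi(u)=u-1-\log u$,
$$2\,\mathrm{KL}\big(\mathcal N(w,\Sigma)\,\|\,\mathcal N(\mu,\Lambda)\big)=(w-\mu)^\top\Lambda^{-1}(w-\mu)+\operatorname{tr}\psi(\Lambda^{-1/2}\Sigma\Lambda^{-1/2}).\tag{1}$$

If $Q$ has finite divergence to some member of $\mathcal G$, then it has a density and finite second moments. Let $\bar Q\in\mathcal G$ have the same mean and covariance. Since the log ratio of two Gaussian densities is quadratic,
$$\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|\bar Q)+\mathrm{KL}(\bar Q\|P)\qquad\text{for all }P\in\mathcal G.\tag{2}$$

## 3. DATA-DEPENDENT GAUSSIAN PRIORS

For a family $\mathcal F$ of priors, put
$$I_{\mathcal F}=\inf_{P\in\mathcal F}\mathbb E\,\mathrm{KL}(Q(S)\|P),\qquad I_{\mathcal F}(\alpha)=\inf_{P_J}\mathbb E\,\mathrm{KL}(Q(S)\|P_J),$$
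where the second infimum is over data-dependent priors with values in $\mathcal F$. These are the unconditional and conditional $\mathcal F$-mutual informations of Dziugaite et al. (2021).

A uniform split leaves the expected empirical risk unchanged. So data can improve the expected linear bound only if $I_{\mathcal F}(\alpha)<(1-\alpha)I_{\mathcal F}$. For two natural families, standard inequalities exclude this (Appendix A).

**Proposition 3.1.** *Let $\mathcal F$ consist either of all distributions, or of all Gaussians with one fixed covariance. If $I_{\mathcal F}<\infty$, then $I_{\mathcal F}(\alpha)\ge(1-\alpha)I_{\mathcal F}$.*

Thus a Gaussian prior gains nothing from a random split by learning only its mean. Our main result limits what it can gain by also learning its covariance. Define the increasing function
$$g_\alpha(a)=a\left(\frac a{\log a}\right)^{\alpha/(1-\alpha)},\qquad a\ge e.$$

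**Theorem 3.2.** *There is a constant $C_\alpha$, depending only on $\alpha$, with the following property. Fix any $d,n,\mathcal D$, any learner $Q$, any data-dependent prior $P_J$ with values in $\mathcal G$, and any $\varepsilon\in(0,1)$.*

*(i) If $\mathbb E\,\mathrm{KL}(Q(S)\|P_J)\le K$, then there is a data-free $P\in\mathcal G$ such that, with probability at least $1-\varepsilon$,*
$$\mathrm{KL}(Q(S)\|P)\le C_\alpha\,g_\alpha(e+K/\varepsilon).\tag{3}$$

*(ii) Let $b$ be the denominator of $\alpha$ in lowest terms. If $\mathrm{KL}(Q(S)\|P_J)\le K$ with probability at least $1-\gamma$, then there is a data-free $P\in\mathcal G$ for which (3) holds with probability at least $1-\varepsilon-3b\gamma$.*

A sketch and a complete proof appear in Appendix B.

To interpret the exponent, suppose that the learned weights point in one of $N$ orthogonal directions. An unrestricted prior can be a mixture, and pays about $\log N$. A Gaussian prior must be wide in all $N$ directions at once, and pays for each of them. Han's inequality limits the reduction of $\log N$ to a factor $1-\alpha$, which suggests that data can reduce $N$ to $N^{1-\alpha}$ and no further. The theorem establishes this for arbitrary posteriors, whose directions of variation need not be orthogonal or have comparable scales.

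## 4. A MATCHING EXAMPLE FOR SGD

We now give a learner that realizes the largest possible gain. Most of its weights are driven to zero, while a few stay at their initial values because no negative example activates them. A subset of the data cannot say which weights will survive, but it can shorten the list of candidates.

**Example 4.1.** Fix $\varepsilon\in(0,1/2)$ and put $\kappa=4\log(2/\varepsilon)$. Take integers $n\ge N$ with $N$ large, and define $\theta$ by
$$(1-\theta/2)^n=\kappa/N.$$
Then $0<\theta\le2(\log N)/n$. A label $y$ is uniform on $\{0,1\}$. The input is $x=(x_0,\dots,x_N)$, where $x_0=y$ and the other coordinates are independent Bernoulli$(\theta)$ variables, independent of $y$. The weights $w\in\mathbb R^{N+1}$ predict $1$ if and only if $\sum_jw_j^2x_j>1$.

Initialize every weight at $R=N^2$. Make one pass of SGD, with step size and batch size one, on the surrogate loss $\frac12(1-y)\sum_jw_j^2x_j$. The update is
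$$w_j\leftarrow w_j\big(1-(1-y)x_j\big).$$
The output $w_S$ has $w_{S,j}=0$ if some negative example has $x_j=1$, and $w_{S,j}=R$ otherwise. It does not depend on the order of the examples.

Let $v$ be the output of the same algorithm on $S_J$, and take
$$Q(S)=\mathcal N(w_S,\ N^{-1}I),\qquad P_J=\mathcal N\big(v,\ N^{-1}I+\operatorname{diag}(v_0^2,\dots,v_N^2)\big).$$
Let $\mathcal W$ be the set of weights that have $|w_j|\le1$ for at least $3N/4$ indices $j\in[N]$.

**Lemma 4.2.** *There is $N_0(\varepsilon)$ such that the following hold whenever $n\ge N\ge N_0(\varepsilon)$.*

*(a) $\mathbb E\,\mathrm{KL}(Q(S)\|P_J)\le3(1+\kappa^\alpha N^{1-\alpha})\log N$, and $\mathbb E L_{S\setminus S_J}(Q(S))\le\theta+N^{-2}$.*

*(b) Fix any $P\in\mathcal G$. With probability at least $1-\varepsilon$, we have $Q(S)(\mathcal W)\ge\varepsilon$, and every distribution $Q'$ with mean $w_S$ and $Q'(\mathcal W)\ge\varepsilon$ satisfies*
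$$\mathrm{KL}(Q'\|P)\ge\frac\varepsilon{20}N\log N.$$

*(c) Every $Q'$ with $Q'(\mathcal W)<\varepsilon$ has $L_{\mathcal D}(Q')\ge\frac12(1-\varepsilon)(1-e^{-\theta N/4})$.*

The proof is in Appendix C. For fixed $\alpha$ and $\varepsilon$, the bound $K$ in (a) has order $N^{1-\alpha}\log N$, so $g_\alpha(e+K/\varepsilon)$ has order $N\log N$. By (b), every data-free Gaussian prior pays this much. Hence the dependence on $K$ in Theorem 3.2 is optimal up to a constant factor. ◁

Taking $N$ of order $n/\log n$ gives the threshold for risk certificates (Appendix D).

**Corollary 4.3.** *Fix $\alpha,\delta\in(0,1)$ and $\varepsilon\in(0,1/2)$, and let $r_n=(\log n/n)^\alpha$. There are constants $c,C>0$ such that the following hold for all sufficiently large $n$ with $\alpha n$ an integer.*

*(i) There are a distribution, a permutation-invariant learner, and a diagonal data-dependent Gaussian prior with*
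$$\mathbb E\,\Psi_{1/2,\delta}(Q(S),P_J;S\setminus S_J)\le Cr_n.$$
*Yet for every data-free $P\in\mathcal G$, with probability at least $1-\varepsilon$, every $Q'$ with the same mean as $Q(S)$ satisfies*
$$\mathrm{KL}(Q'\|P)\ge n\quad\text{or}\quad L_{\mathcal D}(Q')\ge\tfrac12-\varepsilon.$$

*(ii) Suppose that any distribution, learner, and data-dependent Gaussian prior satisfy $\mathbb E\,\Psi_{\beta,\delta}(Q(S),P_J;S\setminus S_J)\le cr_n$ for some $\beta$. Then some data-free $P\in\mathcal G$ has $\Psi_{1/2,\delta}(Q(S),P;S)\le\varepsilon$ with probability at least $1-\varepsilon$.*

## REFERENCES

A. Ambroladze, E. Parrado-Hernández, and J. Shawe-Taylor (2007). Tighter PAC-Bayes bounds. *NIPS 19*.

M. Berta, D. Sutter, and M. Walter (2023). Quantum Brascamp–Lieb dualities. *Comm. Math. Phys.* arXiv:1909.02383.

M. Calvo and J. M. Oller (1990). A distance between multivariate normal distributions based in an embedding into the Siegel group. *J. Multivariate Anal.*

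O. Catoni (2007). *PAC-Bayesian Supervised Classification*. IMS.

R. Y. Chen and J. A. Tropp (2014). Subadditivity of matrix φ-entropy and concentration of random matrices. *Electron. J. Probab.* arXiv:1308.2952.

G. K. Dziugaite, K. Hsu, W. Gharbieh, G. Arpino, and D. M. Roy (2021). On the role of data in PAC-Bayes bounds. *AISTATS*. arXiv:2006.10929.

J. Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*

M. Gromov (2008). Entropy and isoperimetry for linear and non-linear group actions. *Groups Geom. Dyn.*

H. Harutyunyan, M. Raginsky, G. Ver Steeg, and A. Galstyan (2021). Information-theoretic generalization bounds for black-box learning algorithms. *NeurIPS*. arXiv:2110.01584.

J. Langford and A. Blum (2003). Microchoice bounds and self bounding learning algorithms. *Machine Learning*.

G. Lindblad (1974). Expectations and entropy inequalities for finite quantum systems. *Comm. Math. Phys.*

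R. Livni and S. Moran (2020). A limitation of the PAC-Bayes framework. *NeurIPS*. arXiv:2006.13508.

S. Lotfi, M. Finzi, S. Kapoor, A. Potapczynski, M. Goldblum, and A. G. Wilson (2022). PAC-Bayes compression bounds so tight that they can explain generalization. *NeurIPS*. arXiv:2211.13609.

D. McAllester (1999). Some PAC-Bayesian theorems. *Machine Learning*.

D. McAllester (2013). A PAC-Bayesian tutorial with a dropout bound. arXiv:1307.2118.

A. M. Odlyzko (1988). On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A*.

E. Ollila and D. E. Tyler (2014). Regularized M-estimators of scatter matrix. *IEEE Trans. Signal Process.*

E. Parrado-Hernández, A. Ambroladze, J. Shawe-Taylor, and S. Sun (2012). PAC-Bayes bounds with data dependent priors. *JMLR*.

M. Pérez-Ortiz, O. Rivasplata, J. Shawe-Taylor, and C. Szepesvári (2021). Tighter risk certificates for neural networks. *JMLR*.

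A. Picard-Weibel, E. Clerico, R. Moscoviz, and B. Guedj (2025). How good is PAC-Bayes at explaining generalisation? arXiv:2503.08231.

S. Sra (2016). Positive definite matrices and the S-divergence. *Proc. Amer. Math. Soc.* arXiv:1110.1773.

D. E. Tyler (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*

L. G. Valiant (1984). A theory of the learnable. *Comm. ACM*.

Y.-S. Wu, Y. Zhang, B.-E. Chérief-Abdellatif, and Y. Seldin (2024). Recursive PAC-Bayes: a frequentist approach to sequential prior updates with no information loss. *NeurIPS*.

## Appendix A. Proof of Proposition 3.1

We first record a Shearer-type inequality, which is also used in Appendix B. Its proof is the usual chain-rule argument. Put $\varphi(u)=(1+u)\log(1+u)-u$ for $u\ge0$.

**Lemma A.1.** *Let $J$ be any random subset of $[n]$, independent of $S$, with $\mathbb P(i\in J)\le\alpha$ for all $i$. Suppose that either*

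- *$X=X(S)$ is a square-integrable vector and $\Phi(X)=\|X\|^2$, or*
- *$X=X(S)$ is a bounded positive semidefinite matrix and $\Phi(X)=\operatorname{tr}\varphi(X)$.*

*Writing $X_A=\mathbb E[X\mid S_A]$, we have*
$$\mathbb E\Phi(X_J)\le\alpha\,\mathbb E\Phi(X)+(1-\alpha)\Phi(\mathbb EX).$$

*Proof.* In both cases the Bregman divergence $D(X,Y)=\Phi(X)-\Phi(Y)-\langle\nabla\Phi(Y),X-Y\rangle$ is nonnegative and jointly convex. In the first case it equals $\|X-Y\|^2$. In the second it equals
$$\operatorname{tr}\big[(I+X)(\log(I+X)-\log(I+Y))-X+Y\big],$$
and we use the joint convexity of $(U,V)\mapsto\operatorname{tr}U(\log U-\log V)$ on positive definite matrices (Lindblad, 1974).

For $i\notin A$, define
$$h(i,A)=\mathbb E\Phi(X_{A\cup\{i\}})-\mathbb E\Phi(X_A)=\mathbb E\,D(X_{A\cup\{i\}},X_A)\ge0.$$
Let $A\subseteq A'$ and $i\notin A'$. By independence, the conditional expectation of the pair $(X_{A'\cup\{i\}},X_{A'})$ given $S_{A\cup\{i\}}$ is $(X_{A\cup\{i\}},X_A)$. Jensen's inequality gives $h(i,A)\le h(i,A')$. Therefore
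$$\mathbb E\Phi(X_J)-\Phi(\mathbb EX)=\mathbb E\sum_{i\in J}h(i,J\cap[i-1])\le\alpha\sum_{i=1}^nh(i,[i-1]).$$
The last sum telescopes to $\mathbb E\Phi(X)-\Phi(\mathbb EX)$. ∎

*Proof of Proposition 3.1.* Suppose first that $\mathcal F$ contains all distributions, and draw $W\sim Q(S)$. Then $I_{\mathcal F}=I(W;S)$ and $I_{\mathcal F}(\alpha)=I(W;S)-I(W;S_J\mid J)$. By Harutyunyan et al. (2021, Proposition 1), the average of $I(W;S_A)/|A|$ over sets of a given size is nondecreasing in that size. Hence $I(W;S_J\mid J)\le\alpha I(W;S)$.

Now fix the covariance $\Lambda$. Let $w$ be the mean of $Q(S)$, and put $X=\Lambda^{-1/2}w$ and $k=\mathbb E\,\mathrm{KL}(Q(S)\|\mathcal N(w,\Lambda))\ge0$. By (1) and (2),
$$I_{\mathcal F}=k+\tfrac12\big(\mathbb E\|X\|^2-\|\mathbb EX\|^2\big),\qquad I_{\mathcal F}(\alpha)=k+\tfrac12\big(\mathbb E\|X\|^2-\mathbb E\|X_J\|^2\big).$$
The claim follows from Lemma A.1. ∎

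## Appendix B. Proof of Theorem 3.2

*Sketch.* After a change of coordinates, the posterior is a standard Gaussian, up to terms that cost $O(K)$ and a low-rank covariance $B(S)$. The data-dependent prior covers $B(S)$ using few wide directions. We choose the data-free covariance $\Gamma$ by a regularized Student-type fit to $B(S)$. Its stationarity equation says that whatever $\Gamma$ fails to cover is spread over at least $\nu$ dimensions, where $\nu$ is a parameter. Lemma A.1 then shows that this part stays spread over about $\nu^{1-\alpha}$ dimensions after $S_J$ is revealed. It must therefore have small probability once $\nu^{1-\alpha}$ is well above the number of wide directions. Summing the same estimate over scales bounds $\log\det\Gamma$.

In the complete proof, $C$ denotes a constant that depends only on $\alpha$ and may change between occurrences. For a positive definite matrix $\Lambda$, let $\omega(\Lambda)$ be the sum of $\log u$ over its eigenvalues $u>2$, counted with multiplicity. In B.1 and B.2, $J$ may be any random subset satisfying the hypothesis of Lemma A.1.

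### B.1. Spread survives conditioning

**Lemma B.1.** *Let $\nu\ge1$ and $\lambda=\log(2e\nu^\alpha)$. Suppose that $F=F(S)$ satisfies $0\preceq F\preceq I$ and $\mathbb EF\preceq I/\nu$. Then every orthogonal projection $\Pi=\Pi(J,S_J)$ satisfies*
$$\mathbb E\operatorname{tr}F\le2e\,\nu^{\alpha-1}\,\mathbb E\operatorname{rank}\Pi+\lambda\,\mathbb E\operatorname{tr}((I-\Pi)F).$$

*Proof.* Put $f=\mathbb E\operatorname{tr}F$. Apply Lemma A.1 to $\nu F$, and use $\varphi(u)\le u\log(1+u)$:
$$\mathbb E\operatorname{tr}\varphi(\nu F_J)\le\nu f\big[\alpha\log(1+\nu)+(1-\alpha)\log2\big]\le\nu f(\lambda-1).$$
For $u\ge0$ we have $\varphi(u)\ge0$ and $\lambda u\le\varphi(u)+e^\lambda$, since $\sup_u(\lambda u-\varphi(u))=e^\lambda-1-\lambda$. Also, $\operatorname{tr}(\Pi F_J)$ is at most the sum of the $\operatorname{rank}\Pi$ largest eigenvalues of $F_J$. Thus
$$\lambda\nu\operatorname{tr}(\Pi F_J)\le\operatorname{tr}\varphi(\nu F_J)+e^\lambda\operatorname{rank}\Pi.$$
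Because $\Pi$ depends only on $(J,S_J)$,
$$\mathbb E\operatorname{tr}(\Pi F_J)=\mathbb E\operatorname{tr}(\Pi F)=f-\mathbb E\operatorname{tr}((I-\Pi)F).$$
Take expectations in the preceding inequality, divide by $\nu$, and rearrange. ∎

### B.2. Replacing a random covariance by a fixed one

**Proposition B.2.** *Let $B=B(S)\succeq0$ and $\Lambda=\Lambda(J,S_J)\succ0$ satisfy*
$$\mathbb E\,\omega(\Lambda)\le K,\qquad\mathbb E\operatorname{tr}(\Lambda^{-1}B)\le K,\qquad\mathbb E\log(1+\operatorname{tr}B)<\infty.$$
*For every $\varepsilon\in(0,1)$ there is a nonrandom $\Gamma\succeq I$ such that, with probability at least $1-\varepsilon$,*
$$\log\det\Gamma+\operatorname{tr}(\Gamma^{-1}B)\le C\,g_\alpha(e+K/\varepsilon).$$

*Proof.* **The candidate covariance.** Fix $\nu\ge1$. For $s>0$ and $\Gamma\succ0$, let
$$\Theta_s(\Gamma)=\operatorname{tr}\psi(\Gamma^{-1})+\nu\,\mathbb E\log\big(1+s\operatorname{tr}(\Gamma^{-1}B)\big).$$
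This is finite by the third hypothesis. As a function of $\Omega=\Gamma^{-1}$, the integrand has gradient $sB/(1+s\operatorname{tr}\Omega B)$, whose trace is at most $1/\lambda_{\min}(\Omega)$. So $\Theta_s$ is continuous and can be differentiated under the expectation. Its first term has compact sublevel sets and its second is nonnegative. Hence it attains its minimum $\Theta^*(s)$ at some $\Gamma_s$.

Define
$$\tau_s=s\operatorname{tr}(\Gamma_s^{-1}B),\qquad F_s=\frac{s\,\Gamma_s^{-1/2}B\,\Gamma_s^{-1/2}}{1+\tau_s},\qquad f(s)=\mathbb E\operatorname{tr}F_s=\mathbb E\frac{\tau_s}{1+\tau_s}.$$
Stationarity in $\Omega$ reads $\Gamma_s=I+\nu\,\mathbb E[sB/(1+\tau_s)]$. It follows that
$$\Gamma_s\succeq I,\qquad\nu\,\mathbb EF_s=I-\Gamma_s^{-1}\preceq I.\tag{4}$$
Moreover, $0\preceq F_s\preceq I$, and $\mathbb P(\tau_s>1)\le2f(s)$.

**Its determinant.** Evaluating $\Theta_{4s}$ at $\Gamma_s$ gives
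$$\Theta^*(4s)\le\Theta^*(s)+\nu\,\mathbb E\log\frac{1+4\tau_s}{1+\tau_s}\le\Theta^*(s)+3\nu f(s).$$
By dominated convergence, $0\le\Theta^*(s)\le\Theta_s(I)\to0$ as $s\to0$. Thus $\Theta^*(s)\le3\nu\sum_{j\ge1}f(4^{-j}s)$. Using (4),
$$\log\det\Gamma_s=\operatorname{tr}\psi(\Gamma_s^{-1})+\operatorname{tr}(I-\Gamma_s^{-1})\le\Theta^*(s)+\nu f(s)\le3\nu\sum_{j\ge0}f(4^{-j}s).\tag{5}$$

**An estimate at one scale.** For $T\ge2$, let $V$ be the span of the eigenvectors of $\Lambda$ with eigenvalue greater than $T$, and put $k(T)=\mathbb E\dim V$. An eigenvalue $u>2$ exceeds $2^jT$ for at most $\log_2u$ integers $j\ge0$. The first hypothesis therefore gives
$$k(T)\le\frac K{\log T},\qquad\sum_{j\ge0}k(2^jT)\le\frac K{\log2}.\tag{6}$$

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\Gamma_s^{-1/2}V$ and $V^\perp$, respectively. Both depend only on $(J,S_J)$. The matrix $M=(I-\Pi)\Gamma_s^{-1/2}$ has operator norm at most one and vanishes on $V$. Hence $M^\top M\preceq\Pi'\preceq T\Lambda^{-1}$, and
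$$\operatorname{tr}((I-\Pi)F_s)\le s\operatorname{tr}(M^\top MB)\le sT\operatorname{tr}(\Lambda^{-1}B).$$
By (4), Lemma B.1 applies to $F_s$. With $\lambda=\log(2e\nu^\alpha)$, it gives
$$f(s)\le2e\,\nu^{\alpha-1}k(T)+\lambda sTK\qquad\text{for all }s>0,\ T\ge2.\tag{7}$$

**Choice of parameters.** Let $a=\max\{a_0,e+K/\varepsilon\}$, and take
$$\nu=\left(\frac{16e\,a}{\alpha\log a}\right)^{1/(1-\alpha)},\qquad T=a^{\alpha/2},\qquad s=a^{-1-\alpha}.$$
Since $\lambda\le C\log a$, we can choose $a_0$, depending only on $\alpha$, so that $T\ge2$ and $\lambda a^{-\alpha/2}\le1/4$ for all $a\ge a_0$. As $K/a\le\varepsilon$, we then have
$$\lambda sTK\le\frac\varepsilon4,\qquad2e\,\nu^{\alpha-1}k(T)\le2e\cdot\frac{\alpha\log a}{16e\,a}\cdot\frac{2K}{\alpha\log a}\le\frac\varepsilon4.$$
So (7) gives $f(s)\le\varepsilon/2$. With probability at least $1-\varepsilon$, therefore, $\tau_s\le1$, which means that $\operatorname{tr}(\Gamma_s^{-1}B)\le a^{1+\alpha}$.

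Next apply (7) to each pair $(4^{-j}s,2^jT)$ and sum over $j$. By (5) and (6),
$$\log\det\Gamma_s\le\frac{6e}{\log2}\nu^\alpha K+6\nu\lambda sTK\le C(\nu^\alpha a+\nu)\le C\,g_\alpha(a).$$
The last step uses $\nu^{1-\alpha}\le Ca$ and $\nu^\alpha a\le Cg_\alpha(a)$.

Finally, $g_\alpha(a)/a^{1+\alpha}=(a^\alpha/\log a)^{\alpha/(1-\alpha)}$ is bounded away from zero, and $g_\alpha(a)\le Cg_\alpha(e+K/\varepsilon)$. Thus $\Gamma=\Gamma_s$ has the required property. ∎

### B.3. From posteriors to covariances

We return to uniform $J$, and write $Y=\mathrm{KL}(Q(S)\|P_J)$. The constructions below are needed only where $Y<\infty$.

**Removing the means.** We use the embedding of Calvo and Oller (1990). The *lift* of $\mathcal N(w,A)$ is the centered Gaussian on $\mathbb R^{1+d}$ whose first coordinate $t$ is standard normal and whose other coordinates have conditional law $\mathcal N(tw,A)$. By the chain rule, (1), and $\mathbb Et^2=1$, lifting preserves KL divergence. Let $\Sigma=\Sigma(S)$ and $\Lambda=\Lambda(J,S_J)$ be the covariances of the lifts of $\bar Q(S)$ and $P_J$. By (2),
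$$\mathrm{KL}(\mathcal N(0,\Sigma)\|\mathcal N(0,\Lambda))\le Y,\qquad\mathrm{KL}(Q(S)\|\bar Q(S))\le Y.$$

Conversely, any $\mathcal N(0,\Gamma)$ on $\mathbb R^{1+d}$ with $\Gamma\succ0$ has conditional laws of the form $\mathcal N(t\mu,A')$. Put $P_\Gamma=\mathcal N(\mu,A')\in\mathcal G$. Dropping the first coordinate's term in the chain rule, and using (2), we obtain
$$\mathrm{KL}(Q(S)\|P_\Gamma)\le Y+\mathrm{KL}(\mathcal N(0,\Sigma)\|\mathcal N(0,\Gamma)).\tag{8}$$

**Choosing coordinates.** For positive definite matrices, let
$$\Delta(A,A')=\log\det\frac{A+A'}2-\frac12\log\det(AA').$$
Sra (2016, Theorem 3.1 of the arXiv version) proves that $\sqrt\Delta$ is a metric. We have $\Delta(A,A')=\sum_i\chi(u_i)$, where the $u_i$ are the eigenvalues of $A'^{-1}A$ and $\chi(u)=\log\frac{1+u}{2\sqrt u}$. Since $\log\frac{1+u}2\le\frac{u-1}2$, we have $\chi\le\psi/2$. Hence $\Delta(\Sigma,\Lambda)\le Y$.

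Let $q=\lceil1/(1-\alpha)\rceil$. Cover $[n]$ by $q$ sets of size $(1-\alpha)n$, and apply one uniformly random permutation to obtain sets $T_1,\dots,T_q$. Put $S^0=S$, and form $S^k$ from $S^{k-1}$ by redrawing the examples indexed by $T_k$. Each of the pairs $(S^{k-1},T_k^c)$ and $(S^k,T_k^c)$ is distributed as $(S,J)$, and the two pairs produce the same prior. The triangle inequality through these priors gives
$$\sqrt{\Delta(\Sigma(S^0),\Sigma(S^q))}\le\sum_{l=1}^{2q}\sqrt{Y_l},$$
where each $Y_l$ is distributed as $Y$.

The samples $S^0$ and $S^q$ are independent. Fixing a suitable value of $S^q$, we obtain a nonrandom $\Sigma_0$ such that $Y'=\Delta(\Sigma(S),\Sigma_0)$ satisfies
$$\mathbb EY'\le4q^2K\ \text{ in case (i)},\qquad\mathbb P(Y'\le4q^2K)\ge1-2q\gamma\ \text{ in case (ii)}.\tag{9}$$
In case (ii) we may assume $3b\gamma<1$, and we note that $q\le b$.

An invertible linear map of $\mathbb R^{1+d}$ preserves $\Delta$, KL divergence, and the class of centered Gaussians. So we may work in coordinates where $\Sigma_0=I$, mapping $\Gamma$ back before forming $P_\Gamma$. In these coordinates,
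$$\operatorname{tr}\chi(\Sigma)=Y',\qquad\operatorname{tr}\chi(\Lambda)\le2(Y+Y').$$

**Isolating the large eigenvalues.** We use two scalar inequalities:
$$\log u\le C\chi(u)\quad(u\ge2),\qquad\psi(u)\le C\chi(u)\quad(0<u\le2).$$
They follow by continuity, because $\chi(u)>0$ for $u\ne1$, the ratio $(\log u)/\chi(u)$ tends to $2$ at infinity, and $\psi/\chi$ tends to $2$ at zero and to $4$ at one.

Let $B=B(S)$ be obtained from $\Sigma$ by replacing all eigenvalues that are at most $2$ by zero. Then $0\preceq B\preceq\Sigma$, and
$$\operatorname{rank}B\le\omega(\Sigma)/\log2\le CY',\qquad\log(1+\operatorname{tr}B)\le\log\det(I+B)\le2\omega(\Sigma)\le CY'.$$
By monotonicity of eigenvalues, $\operatorname{tr}(\Lambda^{-1}B)$ is at most the sum of the $\operatorname{rank}B$ largest eigenvalues of $\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$. Since $u\le2\psi(u)+2$, that sum is at most $4Y+2\operatorname{rank}B$. Altogether,
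$$\omega(\Lambda)+\operatorname{tr}(\Lambda^{-1}B)+\log(1+\operatorname{tr}B)\le C(Y+Y').\tag{10}$$

For any $\Gamma\succeq I$ we have $\operatorname{tr}(\Gamma^{-1}(\Sigma-B))\le\operatorname{tr}(\Sigma-B)$. So (1) gives
$$2\,\mathrm{KL}(\mathcal N(0,\Sigma)\|\mathcal N(0,\Gamma))\le\sum_{u\le2}\psi(u)+\operatorname{tr}(\Gamma^{-1}B)+\log\det\Gamma,$$
where the sum is over eigenvalues of $\Sigma$. With (8), this yields
$$\mathrm{KL}(Q(S)\|P_\Gamma)\le C(Y+Y')+\operatorname{tr}(\Gamma^{-1}B)+\log\det\Gamma.\tag{11}$$

### B.4. Completing the proof

We use that $g_\alpha(a)\ge a$, and that $g_\alpha(ca)\le c^{1/(1-\alpha)}g_\alpha(a)$ for $c\ge1$.

*Part (i).* By (9) and (10), Proposition B.2 applies with $CK$ in place of $K$. Apply it with failure probability $\varepsilon/2$. By Markov's inequality, $Y+Y'\le CK/\varepsilon$ outside a further event of probability $\varepsilon/2$. Now (11) gives (3).

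*Part (ii).* Since $\alpha n$ is an integer, $b$ divides $n$. Partition $[n]$ into $b$ equal blocks, and let $J_1,\dots,J_b$ be the unions of $\alpha b$ cyclically consecutive blocks. If the partition is uniformly random, then each $J_k$ is uniform. Hence there is a fixed partition for which all $b$ divergences $\mathrm{KL}(Q(S)\|P_{J_k})$ are at most $K$ with probability at least $1-b\gamma$.

Let $E$ be the intersection of this event with $\{Y'\le4q^2K\}$. It depends only on $S$, and $\mathbb P(E)\ge1-3b\gamma$ by (9). On $E$, the left side of (10) is at most $C_1K$ for all $b$ splits, where $C_1$ depends only on $\alpha$.

Now let $J$ be uniform on $J_1,\dots,J_b$, so that $\mathbb P(i\in J)=\alpha$. Replace $B$ by zero outside $E$, and replace $\Lambda$ by $I$ whenever $\omega(\Lambda)>C_1K$. The new $\Lambda$ still depends only on $(J,S_J)$, and neither matrix changes on $E$. The new pair satisfies the hypotheses of Proposition B.2 with $C_1K$ in place of $K$. On the intersection of $E$ with the event in that proposition, (11) gives (3). ∎

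## Appendix C. Proof of Lemma 4.2

Call coordinate $j$ a *survivor* of a run if its final weight is $R$. Coordinate $0$ always survives. Each $j\in[N]$ survives the full run with probability $\rho=\kappa/N$, and survives the run on $S_J$ with probability $\rho^\alpha$. Write a draw from $Q(S)$ as $w_S+\xi$.

**Part (a).** If $v_j=0$, then $w_{S,j}=0$ and coordinate $j$ contributes nothing to the divergence. If $v_j=R$, it contributes
$$\frac12\left[\frac{N^{-1}+(w_{S,j}-R)^2}{N^{-1}+R^2}-1+\log(1+NR^2)\right]\le\frac12\log(1+N^5)\le3\log N.$$
The expected number of such coordinates is $1+N\rho^\alpha=1+\kappa^\alpha N^{1-\alpha}$.

On a negative training example, every active coordinate has $w_{S,j}=0$. An error therefore requires $\sum_j\xi_j^2x_j>1$, which has probability at most $\theta$ by Markov's inequality. On a positive example, an error requires $|R+\xi_0|\le1$, which has probability at most $N^{-2}$ by Chebyshev's inequality.

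**Part (b).** With probability at least $1-8\kappa/N\ge1-\varepsilon/4$, there are at most $N/8$ survivors in $[N]$. The number of $j\in[N]$ with $|\xi_j|>1$ has mean at most one. On this event, therefore, $Q(S)(\mathcal W)\ge1-8/N\ge\varepsilon$.

Discarding coordinate $0$ can only decrease KL divergence, so we work in $\mathbb R^N$. Write $P=\mathcal N(\mu,\Lambda)$, and let $V$ be the span of the eigenvectors of $\Lambda$ with eigenvalue greater than $N$. There are two cases.

*Case 1: $\dim V>N/2$.* We show that $P$ puts little mass on $\mathcal W$. Fix $A\subseteq[N]$ with $|A|\ge3N/4$. The subspace $U=V\cap\mathbb R^A$ has dimension $k>N/4$. Under $P$, the orthogonal projection of $w$ onto $U$ has covariance at least $NI$, and so it has density at most $(2\pi N)^{-k/2}$.

If $|w_j|\le1$ for all $j\in A$, this projection lies in the ball of radius $\sqrt N$. The volume of that ball is at most $\int_Ue^{(N-\|z\|^2)/2}\,dz=e^{N/2}(2\pi)^{k/2}$. A union bound over $A$ gives, for large $N$,
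$$P(\mathcal W)\le2^Ne^{N/2}N^{-N/8}\le N^{-N/10}.$$
By data processing, every $Q'$ with $Q'(\mathcal W)\ge\varepsilon$ satisfies
$$\mathrm{KL}(Q'\|P)\ge Q'(\mathcal W)\log\frac1{P(\mathcal W)}-\log2\ge\frac\varepsilon{20}N\log N.$$

*Case 2: $\dim V\le N/2$.* We show that $w_S$ is unlikely to lie in the ellipsoid
$$\mathcal E=\{w:(w-\mu)^\top\Lambda^{-1}(w-\mu)\le N^2/5\}.$$
The argument is an approximate version of Odlyzko's (1988) bound for subspaces.

Let $r=\dim V^\perp\ge N/2$, and take an $r\times N$ matrix whose rows form a basis of $V^\perp$. Choose a set $A$ of $r$ columns whose determinant has the largest absolute value, and multiply on the left by the inverse of that submatrix. The resulting rows $u^i\in V^\perp$, indexed by $i\in A$, satisfy $u^i_j=\mathbf 1\{i=j\}$ for $j\in A$. By Cramer's rule and maximality, all their entries lie in $[-1,1]$.

Thus $(u^i)^\top\Lambda u^i\le N\|u^i\|^2\le N^2$. By the Cauchy–Schwarz inequality, every $w\in\mathcal E$ satisfies
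$$|\langle u^i,w-\mu\rangle|\le N^2/\sqrt5<R/2.$$
Suppose that $w,w'\in\mathcal E\cap\{0,R\}^N$ agree outside $A$. Then $|w_i-w_i'|=|\langle u^i,w-w'\rangle|<R$ for all $i\in A$, and so $w=w'$.

Given the labels, the coordinates of $w_S$ are independent. Each survives with probability $p=(1-\theta)^{n_0}$, where $n_0$ is the number of negative labels. Conditioning also on the coordinates outside $A$, we get
$$\mathbb P(w_S\in\mathcal E\mid\text{labels})\le\max\{p,1-p\}^{N/2}.$$
Now $\mathbb Ep=\rho$, and
$$\mathbb Ep^2=\big((1-\theta/2)^2+\theta^2/4\big)^n\le\rho^2e^{n\theta^2},\qquad n\theta^2\le4(\log N)^2/N.$$
For large $N$, Chebyshev's inequality gives $\rho/2\le p\le2\rho\le1/2$ with probability at least $1-\varepsilon/4$. Hence
$$\mathbb P(w_S\in\mathcal E)\le\varepsilon/4+e^{-\kappa/4}=3\varepsilon/4.$$
If $w_S\notin\mathcal E$, then (1) and (2) give $\mathrm{KL}(Q'\|P)\ge N^2/10\ge\frac\varepsilon{20}N\log N$ for every $Q'$ with mean $w_S$. The failure probabilities sum to at most $\varepsilon$.

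**Part (c).** If $w\notin\mathcal W$, then more than $N/4$ indices $j\in[N]$ have $|w_j|>1$. A negative example that activates any of them is misclassified. The risk of $w$ is therefore at least $\frac12(1-e^{-\theta N/4})$. Averaging over $Q'$ proves the claim. ∎

## Appendix D. Proof of Corollary 4.3

**Part (i).** Use Example 4.1 with $N=\lceil40n/(\varepsilon\log n)\rceil$, which is at most $n$ for large $n$. By Lemma 4.2(a), the expected KL term is $O(n^{1-\alpha}(\log n)^\alpha)=O(nr_n)$, and the expected empirical risk is $O(\log n/n)$. This gives the bound $Cr_n$.

As $n\to\infty$, we have $\frac\varepsilon{20}N\log N\sim2n$ and $\theta N\to80/\varepsilon$. For large $n$, Lemma 4.2(b) therefore gives divergence at least $n$ when $Q'(\mathcal W)\ge\varepsilon$. Otherwise, Lemma 4.2(c) gives risk at least $(1-\varepsilon)^2/2\ge1/2-\varepsilon$.

**Part (ii).** The hypothesis implies
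$$\mathbb E\,\mathrm{KL}(Q(S)\|P_J)\le cnr_n,\qquad\mathbb EL_S(Q(S))=\mathbb EL_{S\setminus S_J}(Q(S))\le cr_n.$$
Also,
$$\frac1n\,g_\alpha(e+2cnr_n/\varepsilon)\longrightarrow(2c/\varepsilon)^{1/(1-\alpha)}(1-\alpha)^{-\alpha/(1-\alpha)}.$$
For small enough $c$ and large $n$, Theorem 3.2(i) gives $P\in\mathcal G$ with $\mathrm{KL}(Q(S)\|P)\le\varepsilon n/4$ with probability at least $1-\varepsilon/2$. By Markov's inequality, $L_S(Q(S))\le2cr_n/\varepsilon$ with probability at least $1-\varepsilon/2$. On both events, for large $n$,
$$\Psi_{1/2,\delta}(Q(S),P;S)\le\frac{4cr_n}\varepsilon+\frac\varepsilon2+\frac{2\log(1/\delta)}n\le\varepsilon.\qquad∎$$

## Appendix E. Frequently Asked Questions

**Could the conclusion of Theorem 3.2 hold in expectation?** No, because a single rare sample can dominate the expectation. Let $S$ consist of $n$ fair bits. Let $Q(S)=\mathcal N(R,1)$ if all bits are one, and $Q(S)=\mathcal N(0,1)$ otherwise. Use the prior $\mathcal N(0,1+R^2)$ if all bits of $S_J$ are one, and $\mathcal N(0,1)$ otherwise. If $\frac12\log(1+R^2)=2^{\alpha n}$, this shows that $I_{\mathcal G}(\alpha)\le1$, whereas
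$$I_{\mathcal G}=\tfrac12\log\big(1+R^22^{-n}(1-2^{-n})\big)\ge2^{\alpha n}-n.$$
Yet the data-free prior $\mathcal N(0,1)$ has divergence zero with probability $1-2^{-n}$. Comparing in probability removes such artifacts. The parameter $\varepsilon$ concerns only the size of the certificate, whose validity is still governed by $\delta$.

**Does the theorem cover a prefix that is coordinated with the learner?** No, and no general limit can hold there. A learner that knows $J$ may output $Q(S)=P_J$, making the divergence zero however widely $P_J$ varies. The coupled SGD experiments of Dziugaite et al. use a coordinated split. Our results measure the gain that remains without this coordination.

**Would a non-Gaussian data-free prior succeed in Example 4.1?** Yes. By Proposition 3.1, the expected posterior does. For a permutation-invariant learner, a separation requires a restricted family of priors.

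**Is this consistent with the finding that diagonal priors add little?** Dziugaite et al. observed little benefit from optimizing a diagonal prior variance at their best values of $\alpha$. That is an empirical finding about particular networks. Proposition 3.1 and Example 4.1 show that it is not a general principle. Under a random split, a Gaussian prior can gain only by learning its covariance, and a diagonal covariance already attains the largest order of gain possible for any Gaussian prior.
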